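# The Optimal Cost of Dimension Adaptive Model Selection for Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits whose parameter $\theta\in\mathbb R^d$ has an unknown number $d^*$ of non-zero coordinates, the smallest of unknown magnitude $\gamma$. Ghosh, Sankararaman and Ramchandran matched the regret of an oracle that knows the support, up to logarithms and an additive cost $\widetilde O(d^2/\gamma^{4.65})$. We determine the optimal cost on the unit ball. Our algorithm has no inputs besides $d$, and its expected regret is
$$O\Big(d^*\sqrt T+\frac{\|\theta\|\,d^2}{d^*\gamma^2}\Big),$$
with no logarithmic factors. A lower bound shows that, for small $\gamma$ and $d^*\le cd$, the second term is optimal up to a universal constant.

For an arbitrary compact arm set with exploration constant $\lambda$, we obtain regret $\widetilde O(d^*\sqrt T+d/(d^*\lambda\gamma^2))$. For finite armed contextual bandits with nested features we obtain $\widetilde O(\sqrt{d^*T}+d^*/(\lambda\gamma^2))$, and the exponent of $\gamma$ is again optimal.

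## 1 Introduction

A learner who knows which $d^*$ features determine the rewards of a linear bandit can achieve regret of order $d^*\sqrt T$. A model selection algorithm aims for the same rate without this knowledge. We call the additional regret, which does not grow polynomially with $T$, the *cost* of model selection.

Ghosh, Sankararaman and Ramchandran [GSR20] bounded this cost in two settings with their algorithm `ALB-Dim`. On the unit ball, their Theorem 2 and Corollary 1 give regret
$$\widetilde O(d^*\sqrt T)+O\big(d^2\gamma^{-4.65}\ln^2(d/\delta)\big)$$
with probability $1-\delta$. They note that retuning brings the exponent close to $4$. For finitely many arms, their Theorem 3 gives $\widetilde O(\sqrt{d^*T}+d^2\gamma^{-4.65})$. We improve both theorems.

### 1.1 Our Contributions

**1. Algorithms that Audit the Selected Model.** `ALB-Dim` explores on a fixed schedule and waits for each coordinate to become visible. Our algorithms test whether *anything* is missing from the current model, which is cheaper than finding what is missing. They increase the exploration budget whenever the model is rejected.

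**2. The Optimal Cost on the Unit Ball.** The cost is of order $\|\theta\|d^2/(d^*\gamma^2)$ (Theorems 1 and 2). The upper bound also adapts to the norm, covers approximately sparse parameters, and never exceeds $O(d\sqrt T)$.

**3. General and Finite Arm Sets.** The exponent $2$ is attainable on every compact spanning arm set (Theorem 3) and with i.i.d. contexts (Theorem 4). For nested features, the factor $d^2$ is replaced by $d^*$.

**Motivating Example:** The following heuristic explains the rate. Let $\theta=\frac12e_1+w$, where $w$ has $d^*-1$ entries equal to $\pm\gamma$. A learner that has found only the first coordinate may spend about $\sqrt T$ regret looking for others. Locating them costs about $d/\gamma^2$, while noticing that $w\ne0$ costs only $d/\|w\|^2$. The learner therefore remains unaware of $w$ for $(d/\|w\|^2)^2$ rounds and loses $\|w\|^2$ in each. The total is about $d^2/(d^*\gamma^2)$.

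## 2 Related Work

The closest work is [GSR20] and its extension [GSR21]. For nested classes, [FKL19] gives regret of order $T^{2/3}(Kd^*)^{1/3}$. Corralling gives $d^*\sqrt T$ for finitely many arms and $(d^*)^2\sqrt T$ in general [P+20]. In general the oracle rate cannot hold uniformly over instances [ZN22, MZ21]. Our lower bound uses the same tension between a simple instance and its perturbations, which goes back to [L15], and quantifies it in terms of $\gamma$.

For sparse linear bandits, regret $\widetilde O(\sqrt{d^*dT})$ is attainable with known sparsity [APS12], and $\widetilde O(d^*\sqrt{dT})$ with unknown sparsity [JJC24]. The papers [HLW20, JZJ22] remove polynomial dependence on $d$ from the leading term after exploring for order $\gamma^{-2}$ rounds, but they need a lower bound on $\gamma$ as input. The results of [CM12] use a different noise model. Those of [AAP22] assume contexts diverse enough for greedy play. We know of no earlier bound with exponent $2$ in our settings when $\gamma$ is unknown.

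Our algorithms borrow several tools:

- Enlarging a model after a misspecification test follows [FKL19, CMB20].
- Estimating a norm by repeatedly playing random directions appears in [MXJ26].
- Our use of the curvature of the ball follows [RT10], and symmetric perturbations of the greedy arm appear in [LT24]. A logarithm-free $d\sqrt T$ bound is in [ZHC25].
- The multiscale test of Section 4 is Levin's work investment strategy; see [G17].
- Section 4 also uses elimination with optimal designs [KW60, LS20], robust regression with known covariance [CJK21, JZJ22], and the view of policies as arms [HYF23].

## 3 Cost of Adapting to Dimension: Continuum Armed Setting

### 3.1 Problem Formulation

At time $t$ the learner plays $x_t$ in the Euclidean unit ball and observes $y_t=\langle x_t,\theta\rangle+\eta_t$. The noise is i.i.d., centered and $1$-sub-Gaussian. Let $r=\|\theta\|\in(0,1]$. The regret is $R_T=\sum_{t\le T}(r-\langle x_t,\theta\rangle)$.

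Let $\gamma_1\ge\dots\ge\gamma_d$ be the sorted magnitudes of the coordinates of $\theta$, and let $\tau_s^2=\sum_{j>s}\gamma_j^2$. Thus $\gamma=\gamma_{d^*}$ and $\tau_{d^*}=0$. We write $z_S$ for $z$ with the coordinates outside $S$ set to zero. The symbols $C,c$ denote positive universal constants that may change between occurrences.

### 3.2 `Audit-Ball` Algorithm

The algorithm maintains a unit vector $u$, its guess of the best arm. Put $\ell(u)=r-\langle u,\theta\rangle$. It takes measurements with a subroutine $\mathtt{Probe}(z,w)$ that plays small perturbations of $u$ (Appendix A). We call $w$ the *precision* of the probe.

**Lemma 1.** *Let $\|z\|\le1$ and $w>0$. Then $\mathtt{Probe}(z,w)$ returns $\langle z,\theta\rangle+\xi$, where $\xi$ is conditionally centered and sub-Gaussian with variance proxy $1/w$. It uses $N\le4w+2$ rounds and incurs regret at most $N\ell(u)+2rw$.*

Define the set of *levels* $\mathcal L=\{2^j: j\ge0,\ 2^j<d\}\cup\{d\}$.

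**Algorithm 1 (`Audit-Ball`).** Set $u=e_1$. For phases $n=d^2,4d^2,16d^2,\dots$:

1. Play $u$ for $n$ rounds. Let $\bar y$ be the mean reward, and set $\hat r=\max\{\bar y,d/\sqrt n\}$.
2. For $k\in\mathcal L$ in increasing order, put $W_k=k\sqrt n/\hat r$ and $h_k=(d+k^2)/W_k$, and do the following.
   - *Screen.* Compute $Y_j=\mathtt{Probe}(e_j,W_k/d)$ for $j\in[d]$. Let $S_k$ index the $k$ largest $|Y_j|$.
   - *Audit.* Six times, draw a fresh $z$ uniformly from the unit ball and compute $Z=\mathtt{Probe}(z_{S_k^c},W_k)$. The audit passes if all six values satisfy $|Z|\le1300\sqrt{h_k/d}$.
   - If the audit passes or $k=d$, set $\hat k=k$ and leave the loop.
3. Set $\hat\theta_j=\mathtt{Probe}(e_j,W_{\hat k}/\hat k)$ for $j\in S_{\hat k}$, and $\hat\theta_j=0$ otherwise. Replace $u$ by $\hat\theta/\|\hat\theta\|$, or by $e_1$ if $\hat\theta=0$.

### 3.3 Main Result

**Theorem 1.** *For every $T\ge1$ and every $s$ with $\gamma_s>0$, Algorithm 1 satisfies*
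$$\mathbb ER_T\le C\min\Big\{d\sqrt T,\ \ s\sqrt T+\frac{r\,d^2}{s\gamma_s^2}+\frac{T\tau_s^2}{r}\Big\}.$$

Taking $s=d^*$ gives the model selection guarantee.

**Corollary 1.** *For every $T\ge 1$, $\ \mathbb ER_T\le C\big(d^*\sqrt T+\|\theta\|d^2/(d^*\gamma^2)\big)$.*

The second term cannot be reduced.

**Theorem 2.** *Let the noise be standard Gaussian. Let $A\ge1$, $s\ge2$, $d\ge1500A^2s$ and $0<\sqrt s\,\gamma\le r\le1/2$. There is a horizon $T\le d^2/\gamma^4$ with the following property. If an algorithm satisfies*
$$\mathbb ER_T\le A\sqrt T+\frac{rd}{16s\gamma^2}\quad\text{on the instance } re_1,\tag{1}$$
*then on some instance with $d^*=s$, smallest non-zero magnitude $\gamma$, and norm in $[r,\sqrt2r]$,*
$$\mathbb ER_T\ge As\sqrt T+\frac{c}{A^2}\cdot\frac{r\,d^2}{s\gamma^2}.$$
*This holds even if the algorithm knows $T$.*

**Remark 1 (Optimality).** Suppose an algorithm guarantees $\mathbb ER_T\le Ad^*\sqrt T+F(\theta)$ for all $T$ and $\theta$, with $F$ finite. Since $F(re_1)$ does not depend on $\gamma$, condition (1) holds for all small $\gamma$. So in the worst case $F$ is at least of the order in Corollary 1. In the remaining range $d<1500A^2d^*$, Theorem 1 already gives regret $O(d^*\sqrt T)$ for constant $A$.

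**Discussion.** Our additive term is smaller than that of `ALB-Dim` by a factor of order at least $d^*\gamma^{-2.65}$. Corollary 1 holds in expectation, and Theorem 3 below gives a high probability version.

A learner told $\gamma$ in advance could sample each coordinate $\widetilde O(\gamma^{-2})$ times and pay only $\widetilde O(d/\gamma^2)$. For parameters of constant norm, Theorem 2 shows that not knowing $\gamma$ multiplies this by $d/d^*$, up to logarithms.

## 4 Cost of Adapting to Dimension: General and Finite Armed Settings

### 4.1 Problem Setup

We treat two settings together. In both, $\theta\neq0$ and the additive noise is i.i.d. and centered.

**(I) General arm set.** The arms form a compact set $\mathcal A\subset\mathbb R^d$. Fix a distribution $\mu$ on $\mathcal A$ with $\mathbb E_\mu xx^\top\succeq\lambda I$, where $\lambda>0$. By Carathéodory's theorem we may assume that $\mu$ has at most $2d^2$ atoms. The feature vector of a play is $\phi=x$.

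**(II) Finitely many actions.** Contexts $X_t$ are i.i.d. with a known law. Action $a\in[K]$ has feature vector $\phi(X_t,a)$ and mean reward $\langle\phi(X_t,a),\theta\rangle$. The features have finite second moments, and
$$\frac1K\sum_a\mathbb E\,\phi(X,a)\phi(X,a)^\top\succeq\lambda I.$$
Here an *arm* is a policy $\pi$, which we denote by its vector $x=\mathbb E\phi(X,\pi(X))$. Let $\mu$ be uniform on the $K$ constant policies.

In both settings $R_T=\sum_{t\le T}(\sup_x\langle x,\theta\rangle-\langle x_t,\theta\rangle)$. In (II) this averages each round's regret over its context. Let $D\in[d^*,d]$ be the largest index of a non-zero coordinate. The nested model of [GSR20, Section 5] is setting (II) with $D=d^*=d_{m^*}$.

**Model Assumptions.** The reward of each arm has mean in $[-1,1]$ and is $1$-sub-Gaussian about its mean.

In (II), this covers the assumptions of [GSR20], namely $\|\theta\|\le1$, $\kappa$-sub-Gaussian features and $\sigma$-sub-Gaussian noise. Indeed, any policy's reward is at most $\max_a|\langle\phi(X,a),\theta\rangle|+|\eta|$ in magnitude. It therefore suffices to divide rewards and features by $C(\sigma+\kappa\sqrt{\log 2K})$.

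### 4.2 `Audit-Elim` Algorithm

Let $L=\lceil C\log(2dKT/\delta)\rceil$, with $K=1$ in (I). From now on $\widetilde O$ hides a fixed power of $L$. At level $k$, put $\omega=k$ in (I) and $\omega=1$ in (II). The following four tools are constructed in Appendices A and B.4.

**Lemma 2 (Design).** *Every non-empty bounded family of positive semidefinite $m\times m$ matrices has a convex combination $\Gamma$ of at most $2m^2$ members such that each member $M$ satisfies $\operatorname{range}M\subseteq\operatorname{range}\Gamma$ and $\operatorname{tr}(\Gamma^+M)\le2m$.*

Apply this to the matrices $x_{[m]}x_{[m]}^\top$, for $x$ in a set of arms $\mathcal U$. By Cauchy–Schwarz, the resulting distribution $\nu_m(\mathcal U)$ satisfies
$$\sup_{x\in\mathcal U}\langle x,z\rangle^2\le2m\,\mathbb E_{x\sim\nu_m(\mathcal U)}\langle x,z\rangle^2\quad\text{for all $z$ supported in }[m].\tag{2}$$

**Lemma 3 (Robust regression).** *Play $2Lm$ arms drawn i.i.d. from a fixed distribution, where $m\le e^L$. Let $S\supseteq\operatorname{supp}\theta$ and $\Gamma=\mathbb E\phi_S\phi_S^\top$. There is an estimator $\hat f$ such that, for each $z\in\operatorname{range}\Gamma$,*
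$$\mathbb E|\hat f(z)-\langle z,\theta\rangle|^L\le2\big(C_1\|z\|_{\Gamma^+}\sqrt{L/m}\big)^L,$$
*where $C_1$ is a universal constant.*

In the next two lemmas, $1/T\le\varepsilon^2\le1$ and $g(x)=\langle x,\hat\theta-\theta\rangle$.

**Lemma 4 (Fit).** *Let $|S|\le k\le T$. Then $\mathtt{Fit}(\mathcal U,S,\varepsilon)$ plays at most $CL^2k/\varepsilon^2+2k\omega$ arms from $\mathcal U$ and returns $\hat\theta$ supported in $S$. If $S=\operatorname{supp}\theta$, each of the following fails with probability at most $2dKe^{-L}$:*

- *$\sup_{\mathcal U}|g|\le\sqrt\omega\,\varepsilon$;*
- *$|g(x)|\le\varepsilon$, for any one $x\in\mathcal U$ fixed in advance.*

**Lemma 5 (Audit).** *For finitely supported $\nu$, $\mathtt{Audit}(\nu,\hat\theta,\varepsilon)$ plays at most $CL^3/\varepsilon^2$ arms from the support of $\nu$. With probability at least $1-CLTe^{-L}$, both of the following hold:*

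- *if $|g|\le\varepsilon$ on the support of $\nu$, the audit passes;*
- *if the audit passes, then $\mathbb E_\nu g^2\le CL\varepsilon^2$.*

**Algorithm 2 (`Audit-Elim`).** The inputs are $T$ and $\delta$, and play stops at time $T$. For levels $k=1,2,4,\dots$, put $B=\sqrt{k\omega T}$ and do the following.

1. Apply Lemma 3 with the distribution $\mu$, all $d$ coordinates, and $m=\lceil B\rceil$. Let $\alpha=3C_1\sqrt{L/(\lambda B)}$ and $S=\{j:|\hat f(e_j)|>\alpha\}$. If $|S|>k$, go to the next level.
2. Let $\mathcal U$ be the set of all arms. For stages $\Delta=1,\frac12,\frac14,\dots$ with $\Delta\ge B/T$:
   - Set $\varepsilon=\sqrt{k\Delta/B}$ and $\hat\theta=\mathtt{Fit}(\mathcal U,S,\varepsilon)$.
   - Run $\mathtt{Audit}(\nu_m(\mathcal U),\hat\theta,\varepsilon)$ for each $m\in\mathcal L$. In (I), when $\Delta=1$, also run $\mathtt{Audit}(\mu,\hat\theta,\varepsilon)$. If any audit fails, go to the next level.
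   - Keep in $\mathcal U$ only the arms with $\langle x,\hat\theta\rangle\ge\sup_{x'\in\mathcal U}\langle x',\hat\theta\rangle-\Delta$.
3. Play any arm of $\mathcal U$ for all remaining rounds.

### 4.3 Main Result

**Theorem 3.** *In setting (I), with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le\widetilde O\Big(d^*\sqrt T+\frac{D}{d^*\lambda\gamma^2}\Big).$$

**Theorem 4.** *In setting (II), with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le\widetilde O\Big(\sqrt{d^*T}+\frac{D}{\lambda\gamma^2}\Big).$$

**Remark 2 (Unknown horizon).** Restarting with horizons $2^i$ and confidence parameters $\delta/2^i$, $i\ge1$, gives both bounds for all $T$ at once. This adds one logarithmic factor.

**Remark 3 (Lower bound for finitely many arms).** Let $d-1$ be a power of two and $d\ge CA^4$, with $A\geq1$. For every $\gamma\le1/(2\sqrt d)$ there is a nested problem with $K=2d-1$ on which any guarantee $\mathbb ER_T\le A\sqrt{d^*T}+F(\theta)$ has either $F(e_1/2)>1/(32\gamma^2)$, or $F(\theta)\ge c/(A^2\lambda\gamma^2)$ for some $\theta$ with smallest magnitude $\gamma$. The proof is in Appendix B.2.

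**Discussion.** On the unit ball we may take $\lambda=1/d$. Theorem 3 then has cost $\widetilde O(d^2/(d^*\gamma^2))$, matching Theorem 2 at constant norm up to logarithms. In the nested finite armed model, for fixed $\lambda$, Theorem 4 reduces the cost from $d^2/\gamma^{4.65}$ to $d_{m^*}/\gamma^2$. The dependence on $K$ remains logarithmic.

## 5 Conclusion

Testing for missing coordinates before searching for them reduces the cost of model selection to order $\gamma^{-2}$. On the unit ball, for small $\gamma$, the resulting cost is optimal jointly in the dimension, sparsity, norm and signal strength. For finitely many arms, a factor $d_{m^*}$ remains between our upper and lower bounds. Algorithm 1 runs in polynomial time, but we make no such claim for Algorithm 2.

# Appendix

## A Detailed Description of the Subroutines

**Probe$(z,w)$.** Let $p=\lceil2w\rceil$, $a=\sqrt{w/p}$ and $z_\perp=z-\langle z,u\rangle u$. Play the pair of arms $\sqrt{1-a^2}\,u\pm az_\perp$ a total of $p$ times. From the rewards $y_\pm$ of each pair form
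$$\frac{y_+-y_-}{2a}+\langle z,u\rangle\frac{y_++y_-}{2\sqrt{1-a^2}},$$
and return the average over the pairs.

**The estimator $\hat f$.** Clip each reward $y$ to $[-b,b]$, where $b=C\sqrt L$, and call the result $\tilde y$. Split the data into $2L$ blocks of size $m$. Let $\hat f(z)$ be the median of the block averages of $\langle z,\Gamma^+\phi_S\rangle\tilde y$.

**Fit$(\mathcal U,S,\varepsilon)$.** If $S$ is empty, return $0$. Otherwise apply Lemma 2 to the matrices $\mathbb E\phi_S\phi_S^\top$ of the arms in $\mathcal U$. This gives weights $\nu$ and a matrix $\Gamma$.

- In (I), play each atom $x$ exactly $\lceil4Lk\nu(x)/\varepsilon^2\rceil$ times. Return a least squares estimate supported in $S$.
- In (II), form $\hat f$ from arms drawn from $\nu$, with $m=\lceil72C_1^2Lk/\varepsilon^2\rceil$. For the arm $x$ of a policy $\pi$, put $\hat F(x)=\mathbb E_X\hat f(\phi_S(X,\pi(X)))$. Return any $\hat\theta$ supported in $S$ with $\sup_{\mathcal U}|\langle x,\hat\theta\rangle-\hat F(x)|\le\varepsilon/2$, or $0$ if there is none.

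**Audit$(\nu,\hat\theta,\varepsilon)$.** Fail at once if $|\langle x,\hat\theta\rangle|>2$ for some atom $x$. Otherwise let $J=\lceil\log_2\varepsilon^{-2}\rceil$ and $\varepsilon_j=2^{j/2}\varepsilon$. For $j=0,\dots,J$, draw $2^jL$ arms independently from $\nu$ and play each $\lceil2L/\varepsilon_j^2\rceil$ times. Pass if every empirical mean at every scale $j$ is within $2\varepsilon_j$ of its prediction $\langle x,\hat\theta\rangle$.

## B Proofs of the Main Results

We prove the theorems assuming Lemmas 1–5, and then prove the lemmas.

### B.1 Proof of Theorem 1

Fix $s$, and abbreviate $\gamma=\gamma_s$ and $\tau=\tau_s$ in this proof. Let $S^*$ index the $s$ largest coordinates of $\theta$ in magnitude.

Consider a phase $n$ that starts with $u$ and ends with $u^+$. Let $\mathcal G$ be the history after its first step, and define
$$\zeta=\bar y-\langle u,\theta\rangle,\qquad \rho=\max\{1,\hat r/r\},\qquad Q=\frac{\hat k\sqrt n\,\hat r}{r},\qquad v_k=\frac d{W_k},\qquad b_k=\|\theta_{S_k^c}\|^2.$$
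The variable $\zeta$ is sub-Gaussian with variance proxy $1/n$. The levels up to $\hat k$ sum to at most $3\hat k$.

**Regret within a phase.** Each level makes at most $2d+6$ probes, of total precision at most $8W_k$, counting the final refit. The phase therefore makes at most $8d^2\le8n$ probes, of total precision at most $24W_{\hat k}$. Also $W_{\hat k}\le n$, because $\hat r\ge d/\sqrt n$. By Lemma 1, the phase lasts at most $113n$ rounds and has regret at most $113n\ell(u)+48rW_{\hat k}$.

If $\hat r\ge r/2$, then $rW_{\hat k}\le4Q$. Otherwise $\bar y<r/2$, so $r\le2(\ell(u)+|\zeta|)$ and $rW_{\hat k}\le2n(\ell(u)+|\zeta|)$. Hence
$$\mathbb E[\text{regret of phase }n]\le C\big(n\,\mathbb E\ell(u)+\sqrt n+\mathbb EQ\big).\tag{3}$$

**The stopping level.** Condition on the history at the start of a level $k\ge s$. Write $Y_j=\theta_j+\xi_j$. Sub-Gaussianity gives $\mathbb E\xi_j^6\le96v_k^3$.

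Match each $i\in S^*\setminus S_k$ to a distinct $j\in S_k\setminus S^*$. Since $|Y_i|\le|Y_j|$,
$$\gamma\le|\theta_i|\le|\theta_j|+|\xi_i|+|\xi_j|.$$
The largest of the three terms is at least $|\theta_i|/3\ge\gamma/3$. So $\theta_i^2\le9\theta_j^2+729(\xi_i^6+\xi_j^6)/\gamma^4$. Summing over the pairs and adding the coordinates outside $S^*$ gives
$$\mathbb Eb_k\le10\tau^2+69984\,dv_k^3/\gamma^4 .$$

Suppose now that
$$k\ge k_0:=\max\Big\{s,\ \frac{\tau^2\sqrt n}{\hat r},\ \frac{d\sqrt{\hat r}}{\gamma n^{1/4}}\Big\}.$$
Then $\tau^2\le k^2/W_k$ and $v_k/\gamma^2\le k/d$, so $\mathbb Eb_k\le70000k^2/W_k$.

A uniform point $z$ of the ball has $\mathbb Ezz^\top=I/(d+2)$. Each audit value therefore satisfies $\mathbb EZ^2\le\mathbb Eb_k/d+1/W_k\le70000h_k/d$. By Markov's inequality, the audit fails with probability at most $6\cdot70000/1300^2<1/4$.

Consecutive levels differ by a factor of at most $2$. Hence $\mathbb E[\hat k\mid\mathcal G]\le2k_0\sum_{j\ge0}2^j4^{-j}=4k_0$, and
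$$\mathbb E[Q\mid\mathcal G]\le4\Big(\rho s\sqrt n+\frac{n\tau^2}{r}+\rho^{3/2}\frac{d\sqrt r\,n^{1/4}}{\gamma}\Big).\tag{4}$$

**The signal missed by an audit.** Condition on the history after screening at level $k$, and suppose $b_k>0$. A one-dimensional marginal of $z$ has density at most $\Gamma(\frac d2+1)/(\sqrt\pi\,\Gamma(\frac{d+1}2))\le\sqrt d$. So $U=\langle z,\theta_{S_k^c}\rangle$ has density at most $\sqrt{d/b_k}$.

Let $t=1300\sqrt{h_k/d}$. Lemma 1 gives $\mathbb P(|Z|\le t\mid z)\le\exp(-W_k(|U|-t)_+^2/2)$. Integrating over $U$,
$$\mathbb P(|Z|\le t)\le\sqrt{d/b_k}\,\big(2t+\sqrt{2\pi/W_k}\big)\le C\sqrt{h_k/b_k}.$$
This holds for each of the six probes given the earlier ones. Thus
$$b_k\,\mathbb P(\text{audit passes})\le C\min\{h_k,\ h_k^3/b_k^2\}.\tag{5}$$

Let $E_k$ be the event that $\hat k=k$ and $S_k\not\supseteq S^*$. It forces $k<d$ and a passed audit, and we have $b_{\hat k}\le\tau^2+\sum_kb_k\mathbf 1_{E_k}$. We split the levels in two groups.

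- If $k^2\ge d$, then $h_k\le2k\hat r/\sqrt n$. By (5), these levels contribute at most $C\sum_k\mathbb P(\hat k\ge k\mid\mathcal G)\,k\hat r/\sqrt n\le C(r/n)\,\mathbb E[Q\mid\mathcal G]$.
- If $k^2<d$, then $h_k\le2v_1/k$. Whenever $S_k\not\supseteq S^*$, we have $b_k\ge\max\{1,s-k\}\gamma^2\ge s\gamma^2/(2k)$. By (5), level $k$ contributes at most $(C/k)\min\{v_1,v_1^3/(s\gamma^2)^2\}$. The factors $1/k$ have a bounded sum.

Put $n_*=(dr/(s\gamma^2))^2$. Since $v_1\le\rho dr/\sqrt n$, we obtain
$$\frac nr\,\mathbb E[b_{\hat k}\mid\mathcal G]\le C\Big(\frac{n\tau^2}r+\mathbb E[Q\mid\mathcal G]+\rho^3d\sqrt n\min\{1,n_*/n\}\Big).\tag{6}$$

**The next guess.** Normalization gives $\|u^+-\theta/r\|\le2\|\hat\theta-\theta\|/r$, so
$$\ell(u^+)=\tfrac r2\|u^+-\theta/r\|^2\le2\|\hat\theta-\theta\|^2/r.$$
The refit uses fresh probes. Its conditional mean squared error is at most $b_{\hat k}+\hat k^2/W_{\hat k}=b_{\hat k}+rQ/n$.

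Assume $n\ge d^2/r^2$. Then $\hat r\le r+|\zeta|$, so $\rho\le1+\sqrt n|\zeta|$ and $\mathbb E\rho^3\le C$. Define
$$\Psi(n)=s\sqrt n+\frac{n\tau^2}r+\frac{d\sqrt r\,n^{1/4}}\gamma+d\sqrt n\min\{1,n_*/n\}.$$
We then have
$$\mathbb EQ+n\,\mathbb E\ell(u^+)\le C\min\{\Psi(n),\ d\sqrt n\}.\tag{7}$$
The first bound follows from (4) and (6). For the second, use $Q\le\rho d\sqrt n$. Also, (5) and $b_d=0$ give $\mathbb E[b_{\hat k}\mid\mathcal G]\le C\sum_kh_k\le Cd\hat r/\sqrt n$.

**Summing over phases.** The phases with $n<4d^2/r^2$ include the first one and last at most $Cd^2/r^2$ rounds in total. Their regret up to time $T$ is at most
$$2r\min\{T,Cd^2/r^2\}\le C\min\{d\sqrt T,\ d^2/r\}.$$
Moreover $d^2/r\le rd^2/(s\gamma^2)$, because $s\gamma^2\le r^2$.

Any other phase that starts by time $T$ has $n\le4T$, and (7) applies to it and to its predecessor. Regret is non-negative in every round, so we may sum (3) over all these values of $n$. The sums are geometric. They give both $Cd\sqrt T$ and
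$$C\Big(s\sqrt T+\frac{T\tau^2}r+\frac{d\sqrt r\,T^{1/4}}\gamma+d\sqrt{n_*}\Big).$$
Here $d\sqrt{n_*}=rd^2/(s\gamma^2)$, and the third term is the geometric mean of the first and the fourth. This proves the theorem. ∎

### B.2 Proof of Theorem 2 and Remark 3

Let $\mathcal W$ be the set of vectors orthogonal to $e_1$ with exactly $s-1$ non-zero entries, each equal to $\pm\gamma$. Put $\beta^2=(s-1)\gamma^2$. The average of $ww^\top$ over $\mathcal W$ is $\beta^2(I-e_1e_1^\top)/(d-1)$. Each $\theta_w=re_1+w$ has the same norm $q\in[r,\sqrt2r]$. Define
$$M=\frac{r(d-1)}{16\beta^2},\qquad T=\lfloor M^2/A^2\rfloor.$$
Since $d-1\ge64A$, we have $M\ge A$, $\ T\ge M^2/(2A^2)$ and $\sqrt T\beta^2/q\ge2$.

Let $\mathbb P_0$ and $\mathbb P_w$ be the laws of the history under $re_1$ and $\theta_w$. Condition (1) implies $\mathbb E_0R_T\le2M$.

Set $V_w=\sum_{t\le T}\langle x_t,w\rangle^2$. Every arm satisfies $\|x\|^2-x_1^2\le2(1-x_1)$. So the average of $\mathbb E_0V_w$ over $\mathcal W$ is at most
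$$\frac{\beta^2}{d-1}\cdot\frac{2\,\mathbb E_0R_T}{r}\le\frac14 .$$
Fix $w$ with $\mathbb E_0V_w\le1/4$. Then $\mathbb P_0(V_w\le1)\ge3/4$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)=\frac12\mathbb E_0V_w\le\frac18$. By Pinsker's inequality, $\mathbb P_w(V_w\le1)\ge1/2$.

Under $\theta_w$, the regret of an arm $x$ is at least
$$\frac q2\|x-\theta_w/q\|^2\ge\frac q{2\beta^2}\big(\langle x,w\rangle-\beta^2/q\big)^2.$$
On the event $V_w\le1$, the triangle inequality in $\mathbb R^T$ gives
$$R_T\ge\frac q{2\beta^2}\big(\sqrt T\beta^2/q-1\big)^2\ge \frac{T\beta^2}{8q}.$$
Therefore
$$\mathbb E_wR_T\ge\frac{T\beta^2}{23r}\ge\frac{M(d-1)}{736A^2}.\tag{8}$$
Since $d\ge1500A^2s$, the quantity $As\sqrt T\le sM$ is at most half of the right side. The other half is at least $c\,rd^2/(A^2s\gamma^2)$. This proves Theorem 2.

For Remark 3, take $r=1/2$ and $s=d$, so that $M=1/(32\gamma^2)$. Let $\mathcal W$ consist of $\gamma$ times the rows of a Hadamard matrix, placed in coordinates $2,\dots,d$. The average of $ww^\top$ has the same form as before.

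Use a single context, with arms $e_1,\dots,e_d$ and the $d-1$ vectors $\theta_w/q$. This problem is nested with $d^*\in\{1,d\}$, and we may take $\lambda=1/(2d)$. All optimal arms are available, so the proof of (8) applies whenever $F(e_1/2)\le M$. For $d\ge CA^4$, the quantity $A\sqrt{dT}\le\sqrt d\,M$ is at most half of the right side of (8). The other half is at least $c/(A^2\lambda\gamma^2)$. ∎

### B.3 Proof of Theorems 3 and 4

Write $s=d^*$. Let $B_0=s\sqrt T$ in (I) and $B_0=\sqrt{sT}$ in (II). Let $B_*=CL/(\lambda\gamma^2)$, with $C$ large enough that $B\ge B_*$ implies $2\alpha<\gamma$. Put $\bar B=2\max\{B_0,B_*\}$. Since $D\ge s$, a regret of $\widetilde O(\bar B)$ is within both claimed bounds. As $R_T\le2T$, we may assume $\bar B\le T$.

Let $\bar k$ be the first level with $B\ge\bar B/2$. Then $\bar k\ge s$, and all levels up to $\bar k$ have $B\le\bar B\le T$. At these levels $k\omega=B^2/T\le B$ and $1/T\le\varepsilon^2\le1$. There are $O(L)$ such levels, each with $O(L)$ stages. By Lemmas 4 and 5, stage $\Delta$ uses at most $CL^4B/\Delta$ rounds. If time $T$ interrupts a stage, we analyze it as though it were completed, which can only increase the regret.

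**The good event.** By Lemma 3 and Markov's inequality, each screening error $|\hat f(e_j)-\theta_j|$ exceeds $\alpha$ with probability at most $2e^{-L}$. The audited distributions are determined before the corresponding fit, and each has at most $2d^2$ atoms.

Take a union bound over the screening errors and the events of Lemmas 4 and 5, including the pointwise bound at every atom. With probability at least $1-\delta$, all their conclusions hold at all levels up to $\bar k$. In particular:

- $S\subseteq\operatorname{supp}\theta$ at every level, with equality when $B\ge B_*$;
- whenever $S=\operatorname{supp}\theta$, every audit passes.

On this event the algorithm never goes beyond level $\bar k$. It remains to bound the regret of one level.

**Regret of a level.** Screening and the first stage cost $\widetilde O(B)$. For a stage whose audits pass, let $e=\sup_{\mathcal U}|g|$, taken before elimination. We claim that
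$$e^2\le\beta\Delta\text{ at every such stage}\quad\Longrightarrow\quad\text{the level has regret }\widetilde O(B+T\beta).\tag{9}$$

Let $V=\sup_{\mathcal U}\langle x,\theta\rangle$. If $2e<\Delta$, arms with true mean close enough to $V$ survive, so $V$ is unchanged. Otherwise $e^2\le2e\beta$, so $e\le2\beta$. Near-maximizers of $\langle x,\hat\theta\rangle$ always survive, so in this case $V$ falls by at most $2e\le4\beta$.

In either case every survivor has mean at least $V-\Delta-2e\ge V-2\Delta-\beta$, where $V$ is the value before elimination. After stage $\Delta$, each active arm therefore has regret at most $2\Delta+CL\beta$ per round. The next stage uses $\widetilde O(B/\Delta)$ rounds, and $B/\Delta\le T$. Step 3 follows a stage with $\Delta<2B/T$. Summing proves (9).

**Levels with the correct support.** Lemma 4 gives $e^2\le\omega\varepsilon^2=\Delta B/T$. By (9), the regret is $\widetilde O(B)\le\widetilde O(\bar B)$.

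**Levels with an incomplete support.** Here $B<B_*$. The vector $\hat\theta-\theta$ is supported in $[D]$, and some $m\in\mathcal L$ lies in $[D,2D]$. When the audits pass, (2) and Lemma 5 give $e^2\le CLDk\Delta/B$. By (9), the regret is
$$\widetilde O(B+DkT/B)=\widetilde O(B+DB/\omega).$$
In (II) this is $\widetilde O(DB_*)$, which proves Theorem 4.

In (I) we have $\omega=k$, and it suffices to show $B/k\le CB_*/s$. This is immediate if $k\ge s/2$, so let $k<s/2$. We may assume the first stage passed its audits, since otherwise the level costs only $\widetilde O(B)$. The estimate of that stage vanishes on at least $s/2$ coordinates of the support. Its audit on $\mu$ therefore gives
$$\frac{\lambda s\gamma^2}2\le\lambda\|\hat\theta-\theta\|^2\le\mathbb E_\mu g^2\le\frac{CLk}B.$$
Hence $B/k\le CB_*/s$, which proves Theorem 3. ∎

### B.4 Proofs of the Lemmas

**Proof of Lemma 1.** Both arms lie in the ball. The statistic of one pair has mean $\langle z_\perp,\theta\rangle+\langle z,u\rangle\langle u,\theta\rangle=\langle z,\theta\rangle$. Since $a^2\le1/2$, its squared noise coefficients sum to at most $\frac1{2a^2}+\frac1{2(1-a^2)}\le a^{-2}$. The average thus has variance proxy $1/(pa^2)=1/w$.

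One pair has regret $2r-2\sqrt{1-a^2}\langle u,\theta\rangle\le2\ell(u)+2a^2r$. There are $p\le2w+1$ pairs. ∎

**Proof of Lemma 2.** This is the Kiefer–Wolfowitz argument. Restrict to the span of the ranges of all members; if this span is $\{0\}$ there is nothing to prove. The closed convex hull of the family is compact and contains a positive definite matrix. Let $\Gamma_*$ maximize $\log\det$ on it.

Differentiating in the direction $M-\Gamma_*$ gives $\operatorname{tr}(\Gamma_*^{-1}M)\le m$. Choose $\Gamma\succeq\Gamma_*/2$ in the convex hull itself. By Carathéodory's theorem it is a combination of at most $m(m+1)/2+1\le2m^2$ members. ∎

**Proof of Lemma 3.** Let $H=\langle z,\Gamma^+\phi_S\rangle$. Then $\mathbb E[Hy]=\langle z,\theta\rangle$ and $\mathbb EH^2=\|z\|_{\Gamma^+}^2$. Since $\mathbb P(|y|>1+t)\le2e^{-t^2/2}$, the choice of $b$ gives $\mathbb E(y-\tilde y)^2\le e^{-L}\le1/m$.

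By Cauchy–Schwarz, a block average has squared bias at most $\|z\|_{\Gamma^+}^2/m$. Its mean squared error is therefore at most $v=(b^2+1)\|z\|_{\Gamma^+}^2/m$.

If the median errs by more than $2t\sqrt v$, so do at least $L$ of the $2L$ independent blocks. This has probability at most $4^L(2t)^{-2L}=t^{-2L}$. Integrating this tail bounds the $L$-th moment of the error by $2(2\sqrt v)^L$. ∎

**Proof of Lemma 4.** The number of plays follows from the construction. Assume $S=\operatorname{supp}\theta$.

In (I), the Gram matrix $G$ of the played vectors $x_S$ satisfies $G\succeq(4Lk/\varepsilon^2)\Gamma$. For each $x\in\mathcal U$, the vector $x_S$ thus lies in the range of $G$ and has $\|x_S\|_{G^+}^2\le\varepsilon^2/(2L)$. The least squares error $g(x)$ is sub-Gaussian with this variance proxy, so $\mathbb P(|g(x)|>\varepsilon)\le2e^{-L}$.

Each of the $|S|$ coordinates of $G^{1/2}(\hat\theta-\theta)$ is $1$-sub-Gaussian. Hence $\|\hat\theta-\theta\|_G^2\le2Lk$ except with probability $2de^{-L}$. Cauchy–Schwarz then gives $\sup_{\mathcal U}|g|\le\sqrt k\,\varepsilon$.

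In (II), let $\chi(X)$ be the maximum of $|\hat f(z)-\langle z,\theta\rangle|/\|z\|_{\Gamma^+}$ over the non-zero vectors $z=\phi_S(X,a)$ that lie in the range of $\Gamma$. Set $\chi(X)=0$ if there are none. Lemma 3 and Fubini's theorem give $\mathbb E\,\mathbb E_X\chi^L\le2K(C_1\sqrt{L/m})^L$. Except with probability $2Ke^{-L}$, therefore,
$$(\mathbb E_X\chi^2)^{1/2}\le(\mathbb E_X\chi^L)^{1/L}\le3C_1\sqrt{L/m}.$$

For every policy in $\mathcal U$, Lemma 2 shows that $\phi_S(X,\pi(X))$ lies in the range of $\Gamma$ almost surely, with $\mathbb E_X\|\phi_S(X,\pi(X))\|_{\Gamma^+}^2\le2k$. By Cauchy–Schwarz, simultaneously for all $x\in\mathcal U$,
$$|\hat F(x)-\langle x,\theta\rangle|\le3C_1\sqrt{2kL/m}\le\varepsilon/2.$$
So $\theta$ is a feasible output, and every feasible output has $\sup_{\mathcal U}|g|\le\varepsilon$. ∎

**Proof of Lemma 5.** Each of the $J+1\le CL$ scales uses at most $CL^2/\varepsilon^2$ plays, and at most $4LT$ arms are drawn in total. Except with probability $CLTe^{-L}$, two things hold at every scale $j$:

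- every empirical mean is within $\varepsilon_j$ of the true mean;
- if $\nu(|g|>3\varepsilon_j)\ge2^{-j}$, then an arm with $|g|>3\varepsilon_j$ is drawn.

If $|g|\le\varepsilon$ on the support, all predictions lie in $[-2,2]$ and all deviations are at most $2\varepsilon_j$. So the audit passes.

Conversely, suppose the audit passes. Then $|g|\le3\le3\varepsilon_J$ on the support, and $\nu(|g|>3\varepsilon_j)<2^{-j}$ for every $j$. Hence
$$\mathbb E_\nu g^2\le9\varepsilon^2+\sum_{j<J}9\varepsilon_{j+1}^2\,2^{-j}=9(1+2J)\varepsilon^2\le CL\varepsilon^2.\qquad∎$$
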